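# Pure Personalized $w$-Event Privacy for Events with Lasting Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The $w$-event guarantee hides a window of a user's stream, provided that the rest of the stream stays the same. A real event, however, can change every later state of the user. We study online histogram release when each user's state is an arbitrary public function of her entire event history. User $i$ requires pure privacy with budget $\epsilon_i\le1$ for any $w_i$ consecutive events. We assume a trusted server, a fixed finite event alphabet, and a stream chosen in advance.

Our mechanism has, with high probability, error
$$\min_{S\subseteq[n]}\Big\{|S|+\Big(\sum_{i\notin S}w_i/\epsilon_i^2\Big)^{1/2}\Big\}$$
at every slot $t$, up to factors polylogarithmic in $t$, the number $n$ of users and the number of bins. For uniform requirements this is $\tilde O(\sqrt{nw}/\epsilon)$, whereas the published general-purpose bounds for pure privacy become trivial once $t$ exceeds $n$. For constant budgets and worst-case state functions, a lower bound matches ours up to logarithms for every choice of windows.

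The proof gives two general tools: a halting rule that makes an online mechanism purely private if its likelihood is stable along paths of datasets, and an online subsample-and-aggregate theorem for pure privacy. The mechanism takes exponential time.

## 1 Introduction

Platforms publish running counts of where their users are and what state they are in. Kellaris et al. [1] introduced $w$-event privacy so that such publication can continue indefinitely. Du et al. [2] let each user choose her own window $w_i$ and budget $\epsilon_i$, with the aim of serving streams that are infinite, correlated and personalized.

These mechanisms recover their budget when a slot leaves the window. That is sound only if the protected behavior has no effect on later data.

**Example 1.** Drivers move on a ring of $d\ge2$ locations. In each slot a driver either stays or advances by one location. Changing a single decision displaces her in every later slot. Independent Laplace noise on the counts hides any $w$ of her locations, but its privacy loss for that one decision grows linearly with time.

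We therefore apply the privacy requirement to the events themselves, and let the counted states depend on those events arbitrarily. One could protect each user's whole history, but under pure privacy this needs a population that grows linearly with time. We show that polylogarithmic growth suffices. There are two challenges.

*How can counts stay accurate when neighboring histories disagree forever?* We replace each answer by a forecast. Every possible history runs a learner that takes advice from nearby histories. Two learners with small regret against each other must nearly agree, so the total squared sensitivity of the forecasts grows only logarithmically with time.

*How can a bound on squared sensitivity give pure privacy online?* Such a bound controls only typical outputs. An offline mechanism can repair the other outputs by modifying its likelihood and renormalizing. An online mechanism cannot, because part of its output is already public. It can discard probability by halting, but the decision to halt may itself leak. We design a halting rule that is private and that rarely stops a typical run.

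Our contributions are as follows.

- We give the halting rule for general online mechanisms (Theorems 4.1 and 4.2).
- We prove an aggregation theorem (Theorem 4.3). Suppose $\tilde O(\epsilon^{-2}\log D)$ groups, each with at most $D$ neighboring records, estimate each of $m$ statistics within $\nu$. Then the statistics can be released online with pure privacy and error $O(\nu\log m)$. The estimators need no sensitivity bound.
- We obtain the stated error bound on infinite streams with personalized requirements (Theorem 4.4).
- We prove a worst-case lower bound that matches up to logarithms and a factor $\epsilon_{\min}^{-1/2}$ (Theorem 5.1).

These results concern achievable accuracy. The running time is exponential and the logarithmic factors are large, so we report no experiments.

## 2 Related Work

### 2.1 Stream Estimation under Differential Privacy

Private continual release began with [3, 4]. Budget distribution and absorption [1], their personalized forms [2], and SPAS [5] all assume that neighboring streams of states agree outside one window. The extension of [2] to time-varying requirements explicitly retains this limitation [6]. Cao et al. [7] quantify the additional leakage under Markov correlations. Jain et al. [8] study one history-dependent count, the number of distinct elements under insertions and deletions.

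General query-release methods apply to our problem if a whole history is treated as one record. These include private multiplicative weights [9] and the recent offline mechanisms with the square-root rate under pure privacy [10, 11]. Table 1 compares the resulting bounds. Gogate et al. [12] obtain pure privacy for certain streaming problems by mixing an approximately private mechanism with a second output distribution.

**Table 1.** Error for arbitrary history-dependent counts under pure privacy, with horizon $T$, uniform requirements and a fixed alphabet. Logarithms are omitted, and all entries are capped at $n$.

| Method | Online | Error |
|---|---|---|
| Laplace noise with composition | yes | $T/\epsilon$ |
| Multiplicative weights [9] | yes | $n^{2/3}(T/\epsilon)^{1/3}$ |
| Offline query release [10, 11] | no | $\sqrt{nT/\epsilon}$ |
| Theorem 4.4 | yes | $\sqrt{nw}/\epsilon$ |
| Lower bound for $T\ge4n^2$ (Theorem 5.1) | either | $\sqrt{nw/\epsilon}$ |

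### 2.2 Non-Uniform Differential Privacy

Personalized budgets were studied by Jorgensen et al. [13]. Blowfish privacy [14] describes the protected changes by a graph on records, as we do. Ghazi et al. [15] study the case where one attribute changes. Their query-release bounds improve when each attribute affects only a small part of the workload. Corollary 4.1 needs no such structure.

### 2.3 Sources of Our Techniques

Subsample-and-aggregate is due to Nissim et al. [16]. Our forecaster uses the product update of [17] and switching experts as in [18]. Agreement through online prediction guarantees appears in [19], and repeated shrinking of a clipping range appears in [20].

Lipschitz envelopes of likelihoods are used offline in [21, 10]. Halting according to the distance from a bad set follows propose-test-release [22]. The new parts of our halting rule are a dyadic schedule of Lipschitz constants and a recursion that hides repeated corrections.

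The lower bound combines packing [23] with Hadamard reconstruction [24], in the manner of [25].

## 3 Problem Settings

### 3.1 Data Stream

**Definition 1 (Event stream).** There are $n$ users and a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. At slot $t$, user $i$ sends an event $a_{i,t}\in\Sigma$ to a trusted server. A public rule $\Phi_{i,t}:\Sigma^t\to[d]$ determines her location. The histogram is
$$c_t(j)=\big|\{i:\Phi_{i,t}(a_{i,1},\dots,a_{i,t})=j\}\big|.$$

The rules and the stream are arbitrary, but are fixed independently of the mechanism's coins. The location streams of [2] are the case in which $\Phi_{i,t}$ returns the latest event.

### 3.2 Personalized $w$-Event Privacy

**Definition 2 (EPDP, after [2]).** Each user has a public requirement $(w_i,\epsilon_i)$ with $0<\epsilon_i\le1$. Two stream prefixes are *$i$-neighbors* if they differ only in events of user $i$, within $w_i$ consecutive slots. A mechanism is $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP if, for every $i$, the probability of any set of outputs differs by a factor of at most $e^{\epsilon_i}$ between $i$-neighbors.

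More generally, let the input be a vertex of a finite connected graph. A mechanism is *$\epsilon$-private* if this factor is at most $e^\epsilon$ for adjacent inputs. Lipschitz constants always refer to the graph distance $\operatorname{dist}$.

**Definition 3 (Path).** An *$M$-step path to $x$* is any sequence of vertices $\gamma=(\gamma_1,\dots,\gamma_M)$, with the convention $\gamma_{M+1}=x$. Its length is $|\gamma|=\sum_{s=1}^M\operatorname{dist}(\gamma_s,\gamma_{s+1})$.

If all degrees are at most $D$ and $e^L\ge D(M+1)$, then the paths to $x$ satisfy
$$\sum_\gamma e^{-L|\gamma|}\le\Big(\sum_{r\ge0}(M+1)^{-r}\Big)^M=(1+1/M)^M\le e.\tag{1}$$

### 3.3 Problem Definition

The server must publish an estimate $r_t$ of $c_t$ before seeing slot $t+1$, while satisfying EPDP. For $v\in[1,\infty)^n$, put
$$\mathcal E(v)=\min_{S\subseteq[n]}\Big\{|S|+\Big(\sum_{i\notin S}v_i\Big)^{1/2}\Big\}.$$
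The first term is the cost of ignoring the users in $S$, and the second is the cost of protecting the others.

We reduce this task to the following one.

**Definition 4 (Online aggregation).** Group $u\in[g]$ holds a vertex $x^u$ of a finite connected graph $X_u$ with degrees at most $D$, where $D\ge1$. The dataset $x=(x^1,\dots,x^g)$ is a vertex of the Cartesian product graph, in which distances add. In round $\tau\in[m]$, public functions $f^u_\tau:X_u\to\mathbb R$ arrive, and the server must output a number. For $\nu\in(0,1]$, the dataset is *$\nu$-consistent* with targets $\mu_\tau\in[0,1]$ if $|f^u_\tau(x^u)-\mu_\tau|\le\nu$ for all $u$ and $\tau$.

Privacy is required on all datasets, and accuracy only on consistent ones.

## 4 The Forecast-and-Halt Mechanism

Algorithms 1–3 build an accurate mechanism $Q$ for online aggregation. Algorithm 4 makes it private.

Fix $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$. For sufficiently large absolute constants $C_1$ and $C_2$, assume
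$$\Lambda\ge C_1\ln\frac{2gm}{\beta\nu},\qquad L=\ln D+\Lambda,\qquad g\ge \frac{C_2\Lambda^{12}L}{\epsilon^2}.\tag{2}$$
Set
$$K=\lceil\log_2m\rceil,\quad\vartheta=\frac1{10(K+1)},\quad\eta=\frac{\vartheta}{256},\quad b=\frac{\vartheta}{24\Lambda},\quad k_0=\frac{64\Lambda}{\eta\vartheta}.$$

Each noise variable $Z$ is drawn independently with density $1/(\pi b\cosh(z/b))$. It is symmetric, and satisfies $\mathbb E|Z|\le4b/\pi$ and $\Pr[|Z|>\Lambda b]\le2e^{-\Lambda}$.

### 4.1 Agreeing Forecasts

**Algorithm 1 (Forecaster on a graph $X$).** Each vertex $x$ has an *own expert* of initial weight 1. It also has one expert of initial weight $e^{-L|\gamma|}$ for every $m$-step path $\gamma$ to $x$. In round $\tau$:

1. Receive $f:X\to[-1,1]$.
2. Output the function $h$ for which every $h(x)$ is the weighted mean of the advice of the experts of $x$. The own expert advises $f(x)$, and expert $\gamma$ advises $h(\gamma_\tau)$.
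3. If the round is then declared *active*, receive a label $\sigma\in\{-1,0,1\}$. For each expert of $x$ with advice $a$, multiply its weight by
$$1+(\eta\sigma-8\eta^2h(x))(a-h(x)).$$

Weights remain positive. Step 2 is therefore the fixed-point equation of a contraction in the maximum norm, and it has a unique solution $h:X\to[-1,1]$. Step 3 preserves the total weight at each vertex. By (1), every weight stays below 4.

### 4.2 Sparse Estimation

The next algorithm estimates the mean of signals that are nonzero in at most $k\le2^K$ rounds. It measures the raw signals rarely, and uses them to train forecasts that can be measured more often.

**Algorithm 2 (Estimator with parameter $k$).** Let $J=\max\{0,\lfloor\log_2(k/k_0)\rfloor\}$. Keep one forecaster for each group $u$ and each level $\ell\in[J]$. In each round:

1. Receive functions $\phi^u:X_u\to[-1,1]$.
2. Set $h^{0,u}(z)=\phi^u(z)$ if $\phi^u(z)$ was nonzero in at most $4k_0$ earlier rounds in which level 0 was active. Otherwise set $h^{0,u}(z)=0$.
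3. For $\ell=1,\dots,J$, let $h^{\ell,u}$ be the output of forecaster $(\ell,u)$ on input $h^{\ell-1,u}$.
4. Draw a public uniform $U\in[0,1]$. Level $\ell\in\{0,\dots,J\}$ is active if $U\le2^{\ell-J}$.
5. Let $H^\ell=\frac1g\sum_uh^{\ell,u}(x^u)$. Each active level releases $Y^\ell=H^\ell+Z$. Each inactive level releases noise alone.
6. Each active level $\ell\ge1$ gives its forecasters the label $\operatorname{sign}(Y^{\ell-1}-Y^\ell)$ if level $\ell-1$ is active, and the label 0 otherwise.
7. Return $Y^J$.

The dataset is used only in step 5. All the functions are determined by the queries, the public coins and the earlier releases.

### 4.3 Refinement

**Algorithm 3 (Mechanism $Q$).** There is one *phase* for each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\vartheta\ge\nu$. Each phase has *stages* $j=0,\dots,K$. Stage $j$ keeps its own copy of Algorithm 2, with $k=2^{K-j}$, across all rounds.

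In round $\tau$, start from $r=0$ and run the phases in decreasing order of $\rho$. At the start of a phase, fix $I=[r-\rho,r+\rho]$. Stage $j$ does the following.

1. Put $\theta_j=5j\rho\vartheta$, and give its estimator the signals
$$\phi^u(z)=\frac{f^u_\tau(z)-r}{3\rho}\cdot\mathbf 1\big[\theta_j+\nu<|f^u_\tau(z)-r|\le3\rho\big].$$
2. On receiving $Y$, replace $r$ by the point of $I$ nearest to $r+3\rho Y$.

After the last phase, output $r$.

If there are no phases, the output is always 0 and has error at most $1<\nu/\vartheta$. We assume from now on that there is at least one.

Let $N_0$ be the total number of levels over all stages. Then $N_0\le(1+\log_2(1/\nu))(K+1)^2=O(\Lambda^3)$. Mechanism $Q$ makes $M=mN_0$ noisy releases, which we call *steps*. By (2), $M+1\le e^\Lambda$.

### 4.4 Private Halting

The halting rule applies to any $M$-step mechanism on a finite connected graph whose steps have positive conditional densities. Given outputs $y_1,\dots,y_s$, let $q_s(z)$ be the log-density of $y_s$ on input $z$, conditioned on the earlier outputs.

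Fix $\kappa\in(0,1/20]$. Let $P=1+\lfloor\log_2M\rfloor$, let $2^{v(s)}$ be the largest power of two dividing $s$, and set
$$\kappa_s=\kappa\,(1-v(s)/P).$$

**Algorithm 4 (Halting rule).** Start with $V_0\equiv0$ and $B_0\equiv1$. At step $s$:

1. Draw and release $y_s$ as the given mechanism would.
2. Compute, for every input $z$,
$$F_s(z)=V_{s-1}(z)+q_s(z),\qquad V_s(z)=\min_{z'}\{F_s(z')+\kappa_s\operatorname{dist}(z,z')\}.$$
3. Let $A_s=\{z:V_s(z)<F_s(z)\}$. With an empty maximum read as 0, set
$$C_s(z)=\max_{z'\in A_s}B_{s-1}(z')e^{-\kappa\operatorname{dist}(z,z')},\qquad B_s=B_{s-1}+C_s.$$
4. On the true input $x$, continue with probability
$$\pi_s(x)=e^{V_s(x)-F_s(x)}\,B_{s-1}(x)/B_s(x).$$
Otherwise halt, and output 0 in all remaining rounds.

The first factor in $\pi_s$ keeps the log-likelihood Lipschitz. Used alone, it could cause a halt on an input in $A_s$ and never on its neighbor. The second factor hides that difference.

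Our final mechanism is $Q$ under this rule, with $\kappa=\epsilon/20$ and the public coins treated as fixed.

### 4.5 Analyses

**Time Cost Analysis.** The mechanism enumerates datasets and paths. In the stream application, with a fixed alphabet, slot $t$ takes $\exp(\operatorname{poly}(n,d,t))$ real-arithmetic operations and rule evaluations.

**Privacy Analysis.**

**Theorem 4.1.** *Suppose that every $q_s$ is $\kappa$-Lipschitz, for all outputs. Then Algorithm 4 is $10\kappa$-private, for every $M$.*

*Proof.* The function $V_s$ is $\kappa_s$-Lipschitz, so $F_s$ is $2\kappa$-Lipschitz. Sums and maxima of positive functions preserve a common Lipschitz bound on their logarithms. Hence $\ln B_s$ is $\kappa$-Lipschitz, and so is $\ln C_s$ when $A_s\ne\emptyset$.

By telescoping, the density of releasing $y_1,\dots,y_s$ and continuing is $e^{V_s}/B_s$. Its logarithm is $2\kappa$-Lipschitz. The density of releasing these values and then halting is
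$$(1-\pi_s)\,e^{F_s}/B_{s-1}.$$
If $A_s=\emptyset$, this vanishes on all inputs. Otherwise it suffices to show that $\ln(1-\pi_s)$ changes by at most $7\kappa$ between adjacent inputs $z$ and $z'$.

If neither lies in $A_s$, then $1-\pi_s=C_s/B_s$ at both, and the change is at most $2\kappa$.

If $z\in A_s$, then $C_s(z)\ge B_{s-1}(z)$, so $\pi_s(z)\le1/2$. Since $\ln\pi_s$ is $5\kappa$-Lipschitz,
$$|\pi_s(z')-\pi_s(z)|\le(e^{5\kappa}-1)\pi_s(z)\le(e^{5\kappa}-1)(1-\pi_s(z)).$$
Thus $(1-\pi_s(z'))/(1-\pi_s(z))$ lies in $[2-e^{5\kappa},e^{5\kappa}]$. Finally, $2-e^{5\kappa}\ge e^{-7\kappa}$ for $\kappa\le1/20$. ∎

**Utility Analysis.** Call a complete transcript *$\epsilon_0$-stable at $x$* if every $M$-step path $\gamma$ to $x$ satisfies
$$\Big|\sum_{s=1}^M\big(q_s(x)-q_s(\gamma_s)\big)\Big|\le\epsilon_0|\gamma|.$$
We first show that stable transcripts are rarely halted. We then show that $Q$ is stable and accurate.

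**Theorem 4.2.** *Let $\beta'\in(0,1/2]$ and $0<\epsilon_0\le\kappa^2/(4P^2\ln(M/\beta'))$. Every transcript that is $\epsilon_0$-stable at $x$ satisfies $\prod_s\pi_s(x)\ge1-\beta'$.*

*Proof.* **(1) Each correction has a witness.** Let $z\in A_s$, and put $s^-=s-2^{v(s)}$. Either $s^-=0$ or $v(s^-)>v(s)$. In both cases $V_{s^-}$ is $(\kappa_s-\kappa/P)$-Lipschitz. Also, $\kappa_a\ge\kappa_s$ for every $a\in(s^-,s]$.

Unrolling the minima in Algorithm 4 gives a path $\omega$ to $z$, indexed by $(s^-,s]$, with
$$V_s(z)\ge V_{s^-}(\omega_{s^-+1})+\sum_aq_a(\omega_a)+\kappa_s|\omega|\ge V_{s^-}(z)+\sum_aq_a(\omega_a)+\frac\kappa P|\omega|.$$
On the other hand, $V_s(z)<F_s(z)\le V_{s^-}(z)+\sum_aq_a(z)$. Therefore
$$\sum_{a\in(s^-,s]}\big(q_a(z)-q_a(\omega_a)\big)>\frac\kappa P|\omega|.\tag{3}$$
The strict inequality forces $|\omega|\ge1$.

**(2) Chains of corrections are long.** A *chain* of size $j$ consists of times $s_1<\dots<s_j$ and points $z_i\in A_{s_i}$. With $z_{j+1}=x$, its length is $\sum_i\operatorname{dist}(z_i,z_{i+1})$.

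Take a chain of size $j\ge1$. Keep at least $j/P$ of its times that share one value of $v$, and renumber them. This does not increase the length. The intervals $(s_i^-,s_i]$ now lie inside the disjoint intervals $(s_{i-1},s_i]$, where $s_0=0$.

Let $\gamma$ equal $z_i$ on $(s_{i-1},s_i]$, and equal $x$ after the last kept time. Then $|\gamma|$ is at most the length of the original chain. Form $\gamma'$ by substituting the witness $\omega^i$ on each $(s_i^-,s_i]$. Put $W=\sum_i|\omega^i|$, so that $W\ge j/P$. The triangle inequality gives $|\gamma'|\le|\gamma|+2W$.

Sum (3) over the kept times, and apply stability to both $\gamma$ and $\gamma'$:
$$\kappa W/P<\epsilon_0(2|\gamma|+2W).$$
Since $\epsilon_0\le\kappa/(4P)$, we obtain
$$|\gamma|>\frac{\kappa W}{4P\epsilon_0}\ge\frac{j\ln(M/\beta')}{\kappa}.\tag{4}$$

**(3) Conclusion.** By (4), no chain of size 1 has length 0. So $x$ lies in no $A_s$, and $\prod_s\pi_s(x)=1/B_M(x)$.

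Unrolling the recursion for $B_s$ bounds $B_M(x)$ by a sum over subsets of $[M]$. Each subset contributes the largest value of $e^{-\kappa\cdot\text{length}}$ among chains with those times. The empty set contributes 1. By (4),
$$B_M(x)\le\sum_j\binom Mj(\beta'/M)^j\le e^{\beta'}.\qquad∎$$

We now analyze the forecaster. For an active round with label $\sigma$, define the loss $\lambda(a)=4\eta^2a^2-\eta\sigma a$. Consider a vertex with forecast $h$ and an expert with advice $a$. Write the expert's multiplier as $1+\xi$. Then
$$\xi=\lambda(h)-\lambda(a)+4\eta^2(a-h)^2,\qquad\xi^2\le2\eta^2(a-h)^2,\qquad|\xi|\le\tfrac12.$$
Using $\ln(1+\xi)\ge\xi-\xi^2$ and $(1+\xi)^{-1}\le1-\xi+2\xi^2$, we get
$$\ln(1+\xi)\ge\lambda(h)-\lambda(a)+2\eta^2(a-h)^2,\tag{5}$$
$$(1+\xi)^{-1}\le1-\lambda(h)+\lambda(a).\tag{6}$$

**Lemma 4.1 (Agreement).** *Fix a group and a level of Algorithm 2, and let $h_\tau$ be its function in round $\tau$. For every transcript, every vertex $x$ and every $m$-step path $\gamma$ to $x$,*
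$$\sum_{\tau\text{ active}}\big(h_\tau(\gamma_\tau)-h_\tau(x)\big)^2\le\frac{10L}{\eta^2}|\gamma|.$$

*Proof.* We may assume $|\gamma|\ge1$. All sums below run over active rounds unless their range is shown.

At level 0, each vertex has a nonzero value in at most $5k_0$ active rounds. The path visits at most $2|\gamma|$ vertices, including $x$. Each term is at most 4, so the sum is at most $40k_0|\gamma|=10\Lambda|\gamma|/\eta^2$.

At a higher level, let $\mathcal L_t(z)=\sum_{\tau\le t}\lambda_\tau(h_\tau(z))$. The weight of expert $\gamma$ starts at $e^{-L|\gamma|}$ and stays below 4. By (5), for every $t$,
$$\mathcal L_t(x)-\sum_{\tau\le t}\lambda_\tau(h_\tau(\gamma_\tau))+2\eta^2\sum_{\tau\le t}\big(h_\tau(\gamma_\tau)-h_\tau(x)\big)^2\le L|\gamma|+\ln4\le2L|\gamma|.\tag{7}$$
Applying (7) to paths of the form $(z,\dots,z)$ shows that every $\mathcal L_t$ is $2L$-Lipschitz. Summation by parts then gives
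$$\sum_{\tau}\lambda_\tau(h_\tau(\gamma_\tau))-\mathcal L_m(x)=\sum_{t=1}^m\big(\mathcal L_t(\gamma_t)-\mathcal L_t(\gamma_{t+1})\big)\le2L|\gamma|.$$
Adding this to (7) with $t=m$ bounds the sum of squares by $2L|\gamma|/\eta^2$. ∎

**Lemma 4.2 (Stability).** *Let $R=10N_0L/\eta^2$. For every dataset $x$ and every value of the public coins, the transcript of $Q$ on $x$ is $R/(gb^2)$-stable at $x$ with probability at least $1-6ge^{-\Lambda}$.*

*Proof.* A path $\gamma$ of datasets consists of paths $\gamma^u$ in the graphs $X_u$, and $|\gamma|=\sum_u|\gamma^u|$. If step $s$ is active and measures the functions $h^u$, let $\Delta^u_s=h^u(x^u)-h^u(\gamma^u_s)$. Otherwise let $\Delta^u_s=0$. These numbers are determined by the path and the earlier outputs.

Restricting a path to the steps of one level does not increase its length. So Lemma 4.1 gives $\sum_s(\Delta^u_s)^2\le R|\gamma^u|$ for every transcript.

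Let $\Delta_s=\frac1g\sum_u\Delta^u_s$. Then
$$q_s(x)-q_s(\gamma_s)=\ln\cosh\frac{Z_s+\Delta_s}b-\ln\cosh\frac{Z_s}b.$$
By Taylor's theorem, this differs from $\tanh(Z_s/b)\Delta_s/b$ by at most $\Delta_s^2/(2b^2)$. By convexity, these remainders sum to at most $R|\gamma|/(2gb^2)$.

We bound the linear terms one group at a time. The variables $\tanh(Z_s/b)$ are independent, symmetric and bounded by 1. For a fixed $\gamma^u$ of positive length, the Azuma–Hoeffding argument gives
$$\Pr\Big[\Big|\sum_s\tanh(Z_s/b)\Delta^u_s\Big|>2\sqrt{RL}\,|\gamma^u|\Big]\le2e^{-2L|\gamma^u|}\le2e^{-\Lambda}e^{-L|\gamma^u|}.$$
By (1), the union of these events over all groups and paths has probability at most $6ge^{-\Lambda}$. Outside this union, the transcript is stable with constant
$$\frac{2\sqrt{RL}}{gb}+\frac R{2gb^2}\le\frac R{gb^2}.\qquad∎$$

**Lemma 4.3 (Halving).** *Run Algorithm 2 on $x$, with signals that may depend on all earlier coins and releases. Except with probability $(4K+2m+1)e^{-\Lambda}$, the following implication holds. If at most $k$ rounds have $\phi^u(x^u)\ne0$ for some $u$, then*
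$$\Big|Y^J-\frac1g\sum_u\phi^u(x^u)\Big|\le\vartheta$$
*in all but at most $k/2$ rounds.*

*Proof.* **(1) Level 0.** Let $N_1$ count the rounds with a nonzero true signal. Let $N_2$ count those among them in which level 0 is active. The running value of $\exp(N_2-(e-1)2^{-J}N_1)$ is a supermartingale. So $N_2\le(e-1)2^{-J}N_1+\Lambda$, except with probability $e^{-\Lambda}$.

Since $2^{-J}k<2k_0$, the hypothesis $N_1\le k$ gives $N_2\le4k_0$. Hence $h^{0,u}(x^u)=\phi^u(x^u)$ in every round.

**(2) Higher levels.** Fix $\ell\ge1$, and define
$$E^\ell_\tau=\frac1g\sum_uh^{\ell,u}_\tau(x^u)^2,\qquad G^\ell_\tau=H^{\ell-1}_\tau-H^\ell_\tau.$$
For independent noise variables $Z$ and $Z'$, put
$$\psi(G)=G\cdot\mathbb E\operatorname{sign}(G+Z-Z')=|G|\Pr[\,|Z-Z'|<|G|\,].$$
Then $\psi\ge0$, and Markov's inequality gives $\psi(G)\ge(|G|-6b)/2$.

Let $W_\tau$ be the geometric mean, over $u$, of the weight of the own expert of $x^u$ after round $\tau$. Thus $W_0=1$ and $W_\tau\le4$.

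Condition on everything before the coin $U$ of round $\tau$. Level $\ell$ is active with probability $2^{\ell-J}$, and level $\ell-1$ with half that probability. The arithmetic–geometric mean inequality and (6) give $\mathbb E[W_{\tau-1}/W_\tau]\le1-\chi_\tau$, where
$$\chi_\tau=2^{\ell-J}\Big(4\eta^2(E^\ell_\tau-E^{\ell-1}_\tau)+\frac\eta2\psi(G^\ell_\tau)\Big).$$
So $\exp(\sum_{\tau\le t}\chi_\tau)/W_t$ is a supermartingale. It follows that $\sum_\tau\chi_\tau\le\Lambda$, except with probability $4e^{-\Lambda}$.

**(3) Counting errors.** Suppose $J\ge1$. Multiply the last inequality by $2^{J-\ell}$ and sum over $\ell$. The terms $E^\ell_\tau$ telescope, and $\sum_\tau E^0_\tau\le k$. Hence
$$\frac\eta2\sum_{\tau,\ell}\psi(G^\ell_\tau)\le4\eta^2k+2^J\Lambda.$$
Since $6Jb\le\vartheta/4$, a round with $|H^0-H^J|>\vartheta/2$ contributes at least $\vartheta/8$ to the sum. The number of such rounds is therefore at most
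$$\frac{64\eta k}\vartheta+\frac{16\cdot2^J\Lambda}{\eta\vartheta}=\frac k4+\frac{2^Jk_0}4\le\frac k2.$$
If $J=0$, there are no such rounds.

Finally, $|Y^J-H^J|\le\Lambda b<\vartheta/2$ in every round, except with probability $2me^{-\Lambda}$. ∎

**Theorem 4.3 (Online aggregation).** *Under (2), the final mechanism is $\epsilon$-private. On every $\nu$-consistent dataset, with probability at least $1-\beta$, all $m$ outputs are within $10(\lceil\log_2m\rceil+1)\nu$ of their targets.*

*Proof.* Changing one group moves the mean of a step by at most $2/g$. So every $q_s$ is $2/(gb)$-Lipschitz, and $2/(gb)\le\kappa$ by (2). Theorem 4.1 gives privacy for every value of the public coins.

For accuracy, first run $Q$ without halting. By (2), the implication of Lemma 4.3 holds for all stages, except with probability $\beta/2$.

Consider a phase that starts with error at most $\rho$ in every round. This holds for the first phase. Throughout the phase, both $r$ and $\mu_\tau$ lie in $I$, so $|f^u_\tau(x^u)-r|\le3\rho$.

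We claim that, before stage $j$, the error exceeds $\theta_j$ in at most $2^{K-j}$ rounds. This is trivial for $j=0$. If it holds for $j$, then the true signals of stage $j$ vanish outside those rounds, so Lemma 4.3 applies. In every round, $3\rho\phi^u(x^u)$ is within $\theta_j+\nu$ of $f^u_\tau(x^u)-r$. Outside at most $2^{K-j-1}$ rounds, the new error is thus at most
$$\theta_j+2\nu+3\rho\vartheta\le\theta_{j+1}.$$
Projection onto $I$ cannot increase the error, which proves the claim.

After stage $K$, the number of exceptional rounds is at most $1/2$, so there are none. Every round then has error at most $\theta_{K+1}=\rho/2$. By induction over phases, the final error is at most $\nu/\vartheta$.

It remains to account for halting. By Lemma 4.2, the transcript is stable with constant $R/(gb^2)=O(L\Lambda^9/g)$, except with probability $\beta/4$. Theorem 4.2 with $\beta'=\beta/4$ permits a constant of size $\Omega(\epsilon^2/\Lambda^3)$. Condition (2) meets this requirement, so a stable run is halted with probability at most $\beta/4$. ∎

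The functions $f^u_\tau$ in Theorem 4.3 are arbitrary. They may be medians, fitted coefficients, or outputs of a non-private online algorithm. For sums, a random partition supplies consistency on every dataset.

**Corollary 4.1 (Sums).** *Let each of $n$ users hold a vertex $x_i$ of a finite connected graph with degrees at most $N$. Fix $m$ queries $\sum_i\varphi_{i,\tau}(x_i)$, with each $\varphi_{i,\tau}$ valued in $[0,1]$, and reveal them one at a time. There is an $\epsilon$-private online mechanism whose maximum error is, with probability at least $1-\beta$,*
$$O\Big(\frac{\sqrt{n\ln(2N)}}\epsilon\,\log^8\frac{2mn}\beta\Big).$$

*Proof.* Put $D=nN$, $\Lambda=C_1\ln(4mn^2/\beta)$, $g=\lceil C_2\Lambda^{12}L/\epsilon^2\rceil$ and $\nu=\sqrt{3g\Lambda/n}$. If $\nu>1$, the output 0 already meets the bound. Otherwise $g\le n$, and (2) holds with $\beta/2$ in place of $\beta$.

Assign each user independently to a uniformly random group. Let $X_u$ be the product of the graphs of the members of group $u$. Let $f^u_\tau$ be $g/n$ times their contribution to query $\tau$, and let $\mu_\tau$ be the true answer divided by $n$.

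By Bernstein's inequality, the dataset is $\nu$-consistent except with probability $2gme^{-\Lambda}\le\beta/2$. Apply Theorem 4.3 and multiply its outputs by $n$. The error is $O(\Lambda\sqrt{ng\Lambda})$, and $L=O(\Lambda\ln(2N))$. ∎

**Theorem 4.4 (Infinite streams).** *Let $v_i=w_i\log_2|\Sigma|/\epsilon_i^2$ and $\beta\in(0,1/2]$. For all public rules, there is an online $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP mechanism with the following guarantee. On every fixed stream, with probability at least $1-\beta$, simultaneously for all $t\ge1$,*
$$\|r_t-c_t\|_\infty=O\Big(\mathcal E(v)\log^{10}\frac{2ndt}\beta\Big).$$

*Proof.* **(1) Uniform requirements and horizon $T$.** Join two histories in $\Sigma^T$ if they differ only within $w$ consecutive slots. This graph is connected and has degrees at most $T|\Sigma|^w$. Apply Corollary 4.1 to the $m=dT$ counts, in time order.

We must check that no future event is needed. Identify $\Sigma$ with a cyclic group. Two datasets that agree through slot $t$ differ by a translation supported after slot $t$. This translation is an automorphism of every graph involved, and it preserves all queries through slot $t$.

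Fix the coins and the transcript. Algorithms 1–4 define their functions uniquely from the graphs and the queries. By induction over steps, every function computed through slot $t$ is invariant under the translation. The server can therefore fill in future events arbitrarily.

**(2) Personalized requirements.** Discard the users in a set $S$ attaining $\mathcal E(v)$. This adds error at most $|S|$. Since $\mathcal E(v)\le n$, every remaining user has $v_i\le n^2$.

Round windows up and budgets down to powers of two. This gives $O(\log^2(2n))$ classes, and multiplies each $v_i$ by at most 8. Run step (1) independently on each class and add the answers. Each user affects only one run, so EPDP holds. By Cauchy–Schwarz, the error is $O(\mathcal E(v)\log^9(2ndT/\beta))$.

**(3) Unbounded time.** Let $T_0=0$, and let $T_j=2^{2^j}$ for $j\ge1$. Answer the slots in $(T_{j-1},T_j]$ by an independent run with horizon $T_j$, which first replays the stored prefix. In that run, keep the same set $S$ and the same classes, but divide all budgets and $\beta$ by $j(j+1)$.

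Since $\sum_j1/(j(j+1))=1$, composition gives EPDP and a union bound gives the probability. At a slot $t$ of run $j$, we have $T_j\le\max\{4,t^2\}$ and $j(j+1)=O(\log(2t))$. ∎

Clipping the outputs to $[0,n]$ and taking $\beta=1/(2n^2)$ gives the same bound for the root mean squared error of each count.

## 5 Lower Bound

**Theorem 5.1.** *Let $W_i=w_i\lfloor\log_2|\Sigma|\rfloor$ and $v_i'=W_i/\epsilon_i$. There are rules with $d=2$ for which the following holds. For every $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP mechanism, online or offline, and every $T\ge4n^2$, some stream satisfies*
$$\Big(\frac1T\sum_{t\le T}\mathbb E\|r_t-c_t\|_2^2\Big)^{1/2}=\Omega\Big(\frac{\mathcal E(v')}{\log^2(2n)}\Big).$$

*Proof.* **(1) Choosing users.** By continuity, some $\alpha\in[1,n]$ satisfies $\sum_i\min\{\alpha,v_i'\}=\alpha^2$. Taking $S=\{i:v'_i>\alpha\}$ shows that $\mathcal E(v')\le2\alpha$.

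Classify users by the dyadic ranges $[W,2W)$ and $[v,2v)$ that contain $\min\{W_i,n\}$ and $\min\{\alpha,v'_i\}$. There are at most $p=(1+\log_2n)^2$ classes. So some class, of size $n'$, satisfies
$$n'v\ge\frac{\alpha^2}{2p},\qquad\text{and hence}\qquad n'\ge\frac\alpha{2p}.$$
Each of its members has $\epsilon_i\le2W/v$.

Put $s=\max\{1,\min\{n',\lfloor v/16\rfloor\}\}$, so that $s\ge\min\{n',v/32\}$. Let $B$ be the largest power of two with $Bs\le n'$. Form $B$ disjoint blocks of $s$ users from this class.

**(2) The stream.** Give block $u$ an independent uniform string $z_u\in\{\pm1\}^W$. Each member encodes it in her first $\min\{w_i,n\}$ events. All other events are fixed.

Let $\mathsf H$ be a $B\times B$ Hadamard matrix. After slot $n$, cycle through the pairs $(k,j)\in[W]\times[B]$. In slot $(k,j)$, a member of block $u$ is at location 1 exactly when $\mathsf H_{ju}z_{u,k}=1$. All other users stay at location 2. The first count is then
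$$c_{kj}=\frac s2\Big(B+\sum_u\mathsf H_{ju}z_{u,k}\Big).$$

Fix one cycle. Invert this relation on the published values, and clip to $[-1,1]$, to obtain estimates $\hat z_u$. Orthogonality gives
$$\sum_{k,j}(r_{kj}-c_{kj})^2\ge\frac{s^2B}4\sum_u\|\hat z_u-z_u\|_2^2.\tag{8}$$

**(3) Privacy limits reconstruction.** We claim that $\mathbb E\langle\hat z_u,z_u\rangle\le W/2$.

If $s=1$, flipping one bit changes the output distribution by at most $(e-1)/(e+1)<1/2$ in total variation. This proves the claim coordinate by coordinate.

If $s\ge2$, the budgets in the block sum to at most $W/8$. Let $\hat z_u'$ be the estimate when the block holds a fixed string instead of $z_u$. It is independent of $z_u$, so group privacy gives
$$\mathbb E\,e^{\langle\hat z_u,z_u\rangle/2}\le e^{W/8}\,\mathbb E\,e^{\langle\hat z'_u,z_u\rangle/2}\le e^{W/4}.$$
The claim follows from Jensen's inequality.

By Cauchy–Schwarz, $\mathbb E\|\hat z_u-z_u\|_2^2\ge W/4$. By (8), the mean squared error over a cycle is at least
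$$\frac{s^2B}{16}\ge\frac{n's}{32}\ge\frac{\alpha^2}{2048p^2}.$$
A cycle has $WB\le n^2$ slots, so complete cycles cover at least half of the first $T$ slots. Averaging over the strings yields the required stream. ∎

Since $v_i\le2v_i'/\epsilon_{\min}$, we have $\mathcal E(v)\le\sqrt{2/\epsilon_{\min}}\,\mathcal E(v')$. Theorems 4.4 and 5.1 therefore match up to logarithms whenever the budgets are bounded below by a constant.

## 6 Conclusion

Pure personalized $w$-event privacy can cover a window of events together with all of its later effects on the user's state, with error that grows only polylogarithmically in time. For constant budgets, a fixed alphabet and long streams, the optimal error over worst-case rules is $\min_S\{|S|+(\sum_{i\notin S}w_i)^{1/2}\}$, up to logarithms.

Three questions remain open: whether the gap of $\epsilon_{\min}^{-1/2}$ can be closed, whether the accuracy guarantee extends to streams that react to the releases, and which rules admit efficient mechanisms.
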